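# Entropy Representations of Regularized Linear Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) used two different mistake bounds to obtain dimension independent covering numbers under $p$-norm regularization and under entropy regularization. We ask whether a change of features turns one kind of class into the other, and which other norms they can express. We characterize the norms that entropy regularization can express by an inequality of Grothendieck type. Every $p$-norm class is an entropy class with entropy $p-1$, and this value is optimal up to $O(\ln p)$. The converse fails by a power of the dimension, even for classes defined by a norm and its dual. Entropy regularization is nevertheless not universal. Among unitarily invariant matrix norms, it expresses at bounded cost only those equivalent to the Frobenius norm. For the Schatten $p$-norm, the best constant it can give is $d^{(p-2)/(2p-2)}$ up to a logarithm.

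**Keywords:** Covering Numbers, Entropy Regularization, Feature Maps, Mistake Bounds

## 1. Introduction

A linear predictor assigns the value $w\cdot x$ to an input $x$. When there are many features, its sample complexity is governed by the constraints on $w$ and $x$. Zhang (2002) studied two sets of constraints. The first is

$$\|x\|_p\le 1,\qquad \|w\|_q\le a\qquad (2\le p<\infty,\ 1/p+1/q=1).\tag{1}$$

The second uses a prior distribution $\mu$ on the features:

$$\|x\|_\infty\le1,\qquad \|w\|_1\le a,\qquad \sum_j|w^j|\ln\frac{|w^j|}{\mu_j\|w\|_1}\le c.\tag{2}$$

By Theorem 4 and Corollary 4 of that paper, the $\infty$-norm covering number on $n$ inputs satisfies

$$\ln\mathcal N_\infty(\epsilon,n)\le \frac{CA}{\epsilon^2}\ln\Big(2+\frac{an}{\epsilon}\Big),\qquad A=\begin{cases}(p-1)a^2&\text{under (1)},\\ a(a+c)&\text{under (2)}.\end{cases}\tag{3}$$

The first bound comes from the $p$-norm perceptron and the second from Winnow.

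A covering number depends only on the table of values $w\cdot x$. We may therefore replace $x$ by any nonlinear feature vector, and $w$ by any new weight vector, provided these values are unchanged. This suggests a question: which norm-regularized classes can be brought to the form (2)? In particular, do (1) and (2) express the same norms, and do they express every norm with a comparable mistake bound?

Several earlier results bear on this question. With $d$ features and a uniform prior, the choice $p\approx\ln d$ imitates Winnow (Grove et al., 2001; Gentile, 2003), but this reduction depends on the dimension. Mirror descent is nearly universal if its regularizer may be chosen freely (Srebro et al., 2011), whereas we fix the regularizer and choose the features. The limits of Euclidean feature maps were studied by Ben-David et al. (2002) and Warmuth and Vishwanathan (2005). Ashlagi et al. (2026) study embeddings of abstract margin classes into Banach spaces.

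For (1), the answer is essentially classical: the norms obtained are those isomorphic to subspaces of quotients of $L_p$ (Kwapień, 1972). For (2), classical theory treats the case in which the new weight depends *linearly* on $w$. The weight space then embeds as a reflexive subspace of $L_1$, and so into some $L_q$ with $q>1$ (Rosenthal, 1973). Thus linear changes of weights produce no new norms. We show that nonlinear changes do.

For a normed input space $X$, let $\mathcal P(X)$ and $\mathcal H(X)$ be the best values of $A$ in (3) obtainable from (1) and from (2) after a change of features. We prove the following.

- $\mathcal H(X)$ is bounded exactly when $X$ satisfies an exponential moment inequality (Theorem 1).
- $\mathcal H(X)\le2\mathcal P(X)$ for every $X$, and $\mathcal H(\ell_p^d)=p-O(\ln p)$ for large $d$ (Theorems 2 and 3).
- For each $\alpha<1/4$, there are $d$-dimensional spaces with $\mathcal H$ bounded and $\mathcal P\ge d^\alpha/4$ (Theorem 4).
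- $\mathcal H$ grows polynomially for Schatten norms and for certain group norms, although they have dimension independent mistake bounds (Theorems 5 to 7).

The matrix results have two predecessors. Lower bounds for linear embeddings of matrix norms and group norms into $L_1$ are due to Pisier (1978) and to Kwapień and Schütt (1989), and our choice of test vectors follows that line of work. The other predecessor is the communication complexity of inner products (see Andoni et al., 2023). By sampling (Harsha et al., 2010), a representation (2) gives a one-way protocol of constant accuracy with $O(a(a+c))$ bits. The lower bound of Gavinsky et al. (2008) then gives $\mathcal H=\Omega(d^{1/2-2/p})$ for the Schatten $p$-norm on $d\times d$ matrices. This says nothing for $p\le4$. We find the correct exponent for every $p\ge2$.

Section 2 defines representations and states the general criterion. Section 3 compares $p$-norm classes with entropy classes. Section 4 treats matrix and group regularization, and Section 5 discusses the scope of the results.

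## 2. Feature Representations

All normed spaces $X$ are real, nonzero and finite dimensional. The *class of $X$* is the function $w\cdot x$ on $\{\|w\|_*\le1\}\times\{\|x\|\le1\}$, where $\|\cdot\|_*$ is the dual norm. The letter $C$ denotes absolute constants, and $q$ is always conjugate to $p$. For a function $\rho$ on a probability space $(\Omega,\mu)$, write

$$\mathrm{entro}(\rho)=\int|\rho|\ln\frac{|\rho|}{\|\rho\|_1}\,d\mu .$$

**Definition 1** *A representation of a function $F(w,x)$ consists of a probability space and functions $\rho_w,h_x$ on it such that $F(w,x)=\int\rho_wh_x\,d\mu$. It is*

- *a $p$-norm representation of size $a$ if $\|h_x\|_p\le1$ and $\|\rho_w\|_q\le a$;*
- *an $(a,c)$ entropy representation if $|h_x|\le1$, $\|\rho_w\|_1\le a$ and $\mathrm{entro}(\rho_w)\le c$.*

*We say that $F$ admits such a representation if every restriction to finitely many weights and inputs has one with the given parameters.*

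For a finite restriction, only finitely many integrals matter. By Carathéodory's theorem we may then take $\Omega$ finite, and absorbing $\mu$ into the coordinates gives (1) or (2). By compactness, (3) holds for the whole class.

Taking infima over the representations that the class of $X$ admits, with $2\le p<\infty$, we define

$$\mathcal P(X)=\inf\,(p-1)a^2,\qquad \mathcal H(X)=\inf\,a(a+c),\qquad \mathcal E(X)=\inf\,(a+c).$$

Since $w\cdot x$ takes the value 1, every representation has $a\ge1$. Hence

$$\mathcal E(X)\le\mathcal H(X)\le\mathcal E(X)^2 .$$

We need two elementary rules.

**Lemma 1** *(i) If $F(w,x)=u_w\cdot y_x$ in $\mathbb R^N$ and $\sup_w\|u_w\|_1\sup_x\|y_x\|_\infty\le a$, then $F$ admits an $(a,a\ln N)$ entropy representation.*

*(ii) If $F_1,\dots,F_k$ admit $(a_i,c_i)$ entropy representations, then their sum admits an $(a,\,a+\sum_ic_i)$ entropy representation, where $a=\sum_ia_i$.*

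**Proof** For (i), rescale and use the uniform prior. For (ii), take the disjoint union of the probability spaces, give the $i$-th space mass $a_i/a$, and multiply its weight function $\rho_i$ by $a/a_i$. Put $m_i=\|\rho_i\|_1\le a_i$ and $m=\sum_im_i$. The resulting entropy is

$$\sum_i\mathrm{entro}(\rho_i)+\sum_im_i\ln\frac{am_i}{a_im}\le\sum_ic_i+m\ln\frac am\le\sum_ic_i+a.\qquad\blacksquare$$

For random variables $\phi=(\phi_1,\dots,\phi_n)$ with an arbitrary joint law, put

$$M(\phi)=\sup_{h\in[-1,1]^n}E\exp\Big|\sum_ih_i\phi_i\Big| .$$

**Theorem 1** *(i) If the class of $X$ admits an $(a,c)$ entropy representation, then for all $\phi$ and all $x_1,\dots,x_n$ in the unit ball of $X$,*

$$E\Big\|\sum_i\phi_ix_i\Big\|\le c+a\ln M(\phi).\tag{4}$$

*(ii) Let $\mathcal G(X)$ be the supremum of the left side of (4) over all $n$, all such $x_i$, and all $\phi$ with $M(\phi)\le e$. Then*

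$$\mathcal G(X)\le\mathcal E(X)\le5\,\mathcal G(X).$$

**Proof** See Appendix A. ■

Thus a search over all priors and all nonlinear feature maps reduces to one inequality in the original space. The following special case is convenient.

**Corollary 1** *Let $X=(\mathbb R^d,\|\cdot\|)$ satisfy the assumption of Theorem 1(i). Let $Z$ be a finitely supported random vector with $EZZ^T=I$ and $\|Z\|\le R$. Then every random vector $Y$ satisfies*

$$\frac{E\|Y\|}{R}\le c+a\ln\sup_{\|u\|_2\le1}E\exp|u\cdot Y| .$$

**Proof** Let $z_i$ be the values of $Z$. Set $x_i=z_i/R$ and $\phi_i=P(Z=z_i)\,(z_i\cdot Y)$, so that $\sum_i\phi_ix_i=Y/R$. We have $\sum_ih_i\phi_i=u\cdot Y$ with $u=\sum_iP(Z=z_i)h_iz_i$. Finally $\|u\|_2\le1$, because $|u\cdot v|\le E|Z\cdot v|\le\|v\|_2$ for all $v$. ■

## 3. Entropy Classes and $p$-Norm Classes

We first show that the bound for (2) implies the bound for (1). The embedding by stable variables used below is classical (Bretagnolle et al., 1966). What we observe is that its entropy is bounded by the constant $p-1$ of the perceptron mistake bound.

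**Theorem 2** *A function that admits a $p$-norm representation of size $a$, with $2\le p<\infty$, admits an $(a,(p-1)a)$ entropy representation. In particular, $\mathcal H(X)\le2\mathcal P(X)$.*

**Proof** It suffices to treat (1) in $\mathbb R^d$ with $a=1$. Let $\mu$ be the law of a vector $\theta$ whose coordinates are independent with characteristic function $e^{-|t|^q}$. Put $\rho_w=w\cdot\theta/E|\theta_1|$. Since $w\cdot\theta$ has the law of $\|w\|_q\theta_1$, we have $\|\rho_w\|_1=\|w\|_q$.

For $\|x\|_p\le1$, the map $\rho_w\mapsto w\cdot x$ is a functional of norm at most 1 on a subspace of $L_1(\mu)$. By the Hahn–Banach theorem it is given by a function $h_x$ with $|h_x|\le1$.

To compute the entropy, we use the moment formula (Zolotarev, 1986)

$$e^{\Lambda(u)}:=E|\theta_1|^u=\frac{2^u\,\Gamma(\frac{1+u}2)\,\Gamma(1-\frac uq)}{\sqrt\pi\,\Gamma(1-\frac u2)},\qquad 0<u<q.$$

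We have $\mathrm{entro}(\rho_w)=\|w\|_q(\Lambda'(1)-\Lambda(1))$. Here $\Lambda(1)=\ln(2\Gamma(1/p)/\pi)>0$, since $\Gamma(1/p)\ge\sqrt\pi$.

Let $\psi=\Gamma'/\Gamma$ and let $\gamma$ be Euler's constant. Recall that $\psi(1)=-\gamma$ and $\psi(1/2)=-\gamma-2\ln2$. Also $-\psi(1/p)=p-\psi(1+1/p)\le p+\gamma$. Therefore

$$\Lambda'(1)=-\gamma-\frac{\psi(1/p)}q\le\frac pq=p-1.$$

The last claim follows from $p\le2(p-1)$. ■

No other choice of features is substantially better.

**Theorem 3** *Let $2\le p<\infty$, $L=\lceil p\ln p\rceil$ and $d\ge e^L$. If the class of $\ell_p^d$ admits an $(a,c)$ entropy representation, then*

$$c\ge p-3-a\,(2+\ln(1+L)).$$

*Consequently, $p-C\ln p\le\mathcal H(\ell_p^d)\le p$.*

**Proof** Put $N_l=\lceil e^l\rceil$ for $1\le l\le L$. We index the inputs by triples $i=(l,S,\xi)$. Here $S$ is one of the $d$ cyclic intervals of length $N_l$ in $\mathbb Z_d$, labeled by its starting point, and $\xi$ is a sign vector on $S$, extended by zero. Let $J$ be uniform on $\mathbb Z_d$, and set

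$$x_i=N_l^{-1/p}\xi,\qquad \phi_i=\frac{\xi^J}{N_l2^{N_l}}.$$

Each point lies in $N_l$ intervals of level $l$. Hence $\sum_i\phi_ix_i=(\sum_lN_l^{-1/p})\,e_J$, and its norm is at least

$$\sum_{l=1}^Le^{-(l+1)/p}\ge\int_2^{L+2}e^{-t/p}dt\ge(p-2)(1-1/p)\ge p-3.$$

To bound $M(\phi)$, fix $h$ and put $\hat h_{l,S}(j)=2^{-N_l}\sum_\xi h_{(l,S,\xi)}\xi^j$. Bessel's inequality gives $\sum_j\hat h_{l,S}(j)^2\le1$. We have

$$\sum_ih_i\phi_i=\sum_lu_l,\qquad u_l=\frac1{N_l}\sum_{S\ni J}\hat h_{l,S}(J).$$

Thus $|u_l|\le1$, and $Eu_l^2\le1/N_l$ by convexity.

Let $Q=1+\sum_le^lu_l^2$, so that $EQ\le1+L$. Since $|u_l|\le\sqrt Q\,e^{-l/2}$,

$$\sum_l|u_l|\le\int_0^\infty\min(1,\sqrt Q\,e^{-t/2})\,dt=2+\ln Q.$$

Therefore $M(\phi)\le e^2(1+L)$, and (4) gives the first claim.

For the lower bound on $\mathcal H$ we may assume that $p$ is large. If $a\le2$, then $a(a+c)\ge c\ge p-C\ln p$. If $2<a\le\sqrt p$, then $c\ge p/2$ and so $ac\ge p$. If $a>\sqrt p$, then $a^2>p$. The upper bound is Theorem 2. ■

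We now turn to the converse of Theorem 2. Rosenthal's theorem suggests that, for the class of a normed space, bounded entropy should improve to a bounded $q$-th moment for some $q>1$. This is false.

The counterexample uses a large family of nearly orthogonal directions. An input correlates strongly with only a few of them, and those correlations are handled by Theorem 2. The remaining correlations are so small that the logarithm of their number costs only bounded entropy. A $p$-norm representation has no such option unless $p$ is very large.

**Theorem 4** *For every $0<\alpha<1/4$ there is a constant $C_\alpha$ such that, for all sufficiently large $d$, some $d$-dimensional normed space $X$ satisfies*

$$\mathcal H(X)\le C_\alpha,\qquad\mathcal P(X)\ge d^\alpha/4 .$$

**Proof** Fix $r>2$ with $\alpha(3+\frac r{r-2})<1$, and let $r'$ be its conjugate. Set

$$k=\lceil d^\alpha\rceil,\quad m=\lceil k^{r/(r-2)}\rceil,\quad K=m^{1/2-1/r},\quad N=d^{2k+1},\quad s=m\lceil\ln N\rceil^2 .$$

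Then $K^2\ge k$, and $s\ln N\le d$ for large $d$.

*Step 1 (choosing the directions).* We claim that there are $\xi_1,\dots,\xi_N\in\{\pm1\}^d$ and an absolute constant $C_0$ such that, for all $u\in\mathbb R^d$,

$$\sum_{j\in S}(\xi_j\cdot u)^2\le C_0^2\,d\,\|u\|_2^2\qquad\text{whenever }|S|\le s,\tag{5}$$

$$\Big(\frac1N\sum_j|\xi_j\cdot u|^p\Big)^{1/p}\le\sqrt{p+2}\,\|u\|_2\qquad\text{whenever }2\le p\le2k.\tag{6}$$

Choose the vectors independently and uniformly. An $s\times d$ random sign matrix has operator norm at most $C(\sqrt s+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $t=\sqrt{2d}$ and sum over at most $N^s\le e^d$ sets. This shows that (5) fails with probability at most $2e^{-d}$.

For even $t\le2k$, the tensor $N^{-1}\sum_j\xi_j^{\otimes t}-E\xi_1^{\otimes t}$ has expected squared Euclidean norm at most $d^t/N$. With probability at least $1-2/d$, all these tensors have norm at most 1. Moments of sums of random signs are bounded by Gaussian moments, so on this event every Euclidean unit vector $u$ satisfies

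$$\frac1N\sum_j(\xi_j\cdot u)^t\le(t-1)!!+1\le t^{t/2}.$$

Rounding $p$ up to an even integer gives (6), and the claim follows.

Let $V$ be the matrix with rows $\xi_j/\sqrt d$. Define $X$ by

$$\|x\|=\max\Big\{\|x\|_2,\ K\max_{|S|\le m}\|(Vx)_S\|_r\Big\}.$$

*Step 2 (an entropy representation).* The dual unit ball is the convex hull of the Euclidean ball and the vectors $KV^T\beta$, where $\beta$ is $m$-sparse and $\|\beta\|_{r'}\le1$. So every $w$ with $\|w\|_*\le1$ can be written as

$$w=u+KV^T\beta,\qquad\|u\|_2\le1,\quad\|\beta\|_{r'}\le1,\quad\|\beta\|_1\le m^{1/r}.$$

Given $\|x\|\le1$, write $Vx=y+z$, where $y$ keeps the $s$ entries of largest modulus. By (5), $\|y\|_2\le C_0$, and hence $\|z\|_\infty\le C_0/\sqrt s$.

The $m$ largest entries of $y$ have $r$-norm at most $1/K$. Its other entries are bounded by $C_0/\sqrt m$, so their $r$-norm is at most $(C_0/\sqrt m)^{1-2/r}C_0^{2/r}=C_0/K$. Thus $\|Ky\|_r\le1+C_0$.

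Now

$$w\cdot x=u\cdot x+\beta\cdot(Ky)+\beta\cdot(Kz),$$

where $u,\beta$ depend only on $w$, and $y,z$ depend only on $x$. Theorem 2 applies to the first term with exponent 2 and size 1, and to the second with exponent $r$ and size $1+C_0$. For the third term,

$$\|\beta\|_1\|Kz\|_\infty\le C_0\sqrt{m/s}\le C_0/\ln N,$$

so Lemma 1(i) gives entropy at most $C_0$. By Lemma 1(ii), the class of $X$ admits a $(C,Cr)$ entropy representation.

*Step 3 (no good $p$-norm representation).* Suppose that the class admits a $p$-norm representation of size $a$. If $p>2k$, then $(p-1)a^2\ge k$, because $a\ge1$. So let $p\le2k$.

The coordinate vectors satisfy $\|e_i\|=\max(1,\sqrt{m/d})=1$. The weights $w_j=K\xi_j/\sqrt d$ lie in the dual unit ball. Let $h_i$ be the feature function of $e_i$. For each $j$, Hölder's inequality gives

$$K\sqrt d=\sum_i\xi_j^i\,(w_j\cdot e_i)\le a\Big\|\sum_i\xi_j^ih_i\Big\|_p .$$

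Average the $p$-th powers over $j$, and apply (6) at each point of $\Omega$. With the triangle inequality in $L_{p/2}$, this yields

$$K\sqrt d\le a\sqrt{p+2}\,\Big\|\sum_ih_i^2\Big\|_{p/2}^{1/2}\le a\sqrt{(p+2)d}.$$

Hence $(p-1)a^2\ge K^2(p-1)/(p+2)\ge k/4$. ■

## 4. Some Consequences for Matrix and Group Regularization

The mistake bound method of Zhang (2002) applies to every sufficiently smooth norm. We recall the standard argument for comparison.

**Proposition 1** *Let $v(z)$ be the gradient of $\frac12\|z\|^2$. Suppose that for all $z,y$,*

$$\tfrac12\|z+y\|^2\le\tfrac12\|z\|^2+v(z)\cdot y+\tfrac\beta2\|y\|^2 .$$

*Then the class of $X$ satisfies $\ln\mathcal N_\infty(\epsilon,n)\le\beta\epsilon^{-2}\ln(2n+1)$.*

**Proof** Start at $z=0$. While some input has $|(w-v(z))\cdot x_i|>\epsilon$, add $\pm(\epsilon/\beta)x_i$ to $z$, with the sign of $(w-v(z))\cdot x_i$. The potential $\frac12\|z\|^2-w\cdot z$ starts at 0 and is at least $-1/2$. Each step lowers it by at least $\epsilon^2/(2\beta)$. So there are at most $\beta/\epsilon^2$ steps, each with $2n$ choices, and the possible final vectors $v(z)$ form a cover. ■

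For $2\le p<\infty$, the Schatten space $S_p^d$ satisfies the assumption with $\beta=p-1$ (Ball et al., 1994). This is the space of $d\times d$ matrices normed by the $p$-norm of the singular values. We show that for $p>2$, no entropy representation recovers this dimension independent bound.

A matrix norm is *unitarily invariant* if it depends only on the singular values. We write $\|\cdot\|_F$ for the Frobenius norm and use the trace inner product.

**Theorem 5** *Let $X$ be the space of $d\times d$ matrices with any unitarily invariant norm, and let*

$$D=\max_{A\ne0}\frac{\|A\|_F}{\|A\|}\cdot\max_{B\ne0}\frac{\|B\|}{\|B\|_F}.$$

*Then $D/6\le\mathcal E(X)\le2D$.*

**Proof** The matrix entries give a 2-norm representation of size $D$, so the upper bound follows from Theorem 2.

For the lower bound, suppose that the class admits an $(a,c)$ entropy representation. We prove that

$$\frac{\|A\|_F\,\|B\|}{6\,\|A\|}\le c+a\|B\|_F^2\qquad\text{if }A\ne0\text{ and }\|B\|_{\rm op}\le1\le\|B\|_F.\tag{7}$$

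The theorem follows by maximizing over $A$ and over $B$ with $\|B\|_F=1$.

Let $\Pi,\Pi'$ be independent uniform signed permutation matrices. Let $G,G'$ be independent standard Gaussian matrices. We apply Corollary 1 to

$$Z=\frac{d\,\Pi A\Pi'}{\|A\|_F},\qquad Y=\frac12GBG'^T .$$

The entries of $Z$ are orthonormal random variables, and $\|Z\|=d\|A\|/\|A\|_F$.

Let $U$ have singular values $u_i$ with $\sum_iu_i^2\le1$, and let $b_j$ be the singular values of $B$. By rotation invariance, $U\cdot Y$ has the law of $\frac12\sum_{i,j}u_ib_jG_{ij}G'_{ij}$. For independent standard Gaussians $g,g'$ and $|t|\le1/2$, we have $Ee^{tgg'}=(1-t^2)^{-1/2}\le e^{t^2}$. Hence

$$\ln E\exp|U\cdot Y|\le\ln2+\tfrac14\|B\|_F^2\le\|B\|_F^2 .$$

It remains to bound $E\|Y\|$ from below. Put $|G|=(G^TG)^{1/2}$, and let $\sigma$ be a uniformly chosen singular value of $G$. Rotation invariance gives $E|G|=(E\sigma)I$. Since $E\sigma^2=d$ and $E\sigma^4=d(2d+1)$, Hölder's inequality gives

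$$(E\sigma)^2\ge(E\sigma^2)^3/E\sigma^4\ge d/3.$$

By polar decomposition and Jensen's inequality,

$$E\|Y\|=\tfrac12E\big\||G|\,B\,|G'|\big\|\ge\tfrac d6\|B\| .$$

This proves (7). ■

For Schatten norms we can also determine the constant $\mathcal H$ that appears in (3). For $p=\infty$, the upper bound below is an analogue of the $O(\sqrt d)$ communication protocol of Raz (1999).

**Theorem 6** *For $2\le p\le\infty$,*

$$\frac1{144}\,d^{\frac{p-2}{2p-2}}\le\mathcal H(S_p^d)\le C\,d^{\frac{p-2}{2p-2}}\ln(2d),$$

*where the exponent is $1/2$ for $p=\infty$.*

**Proof** Put $\Delta=d^{1/2-1/p}$, so that the power of $d$ in the statement is $\Delta^q$.

*Lower bound.* Consider an $(a,c)$ entropy representation. If $\Delta\le12a$, then $a^2\ge\Delta^q/144$. Otherwise let $r=\lfloor(\Delta/(12a))^q\rfloor$, which lies between 1 and $d$. Apply (7) with $A=I$ and with $B$ an orthogonal projection of rank $r$:

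$$c+ar\ge\Delta r^{1/p}/6\ge2ar .$$

Thus $a(a+c)\ge a^2(1+r)\ge a^{2-q}(\Delta/12)^q\ge\Delta^q/144$.

*Upper bound.* The weight ball lies in the Frobenius unit ball. It therefore contains a $d^{-1/2}$-net of itself in the Frobenius norm with at most $(3\sqrt d)^{d^2}$ points. Let $w_0$ be a net point nearest to $w$. Since $\|x\|_F\le\sqrt d$, the function $(w-w_0)\cdot x$ admits a $(1,1)$ entropy representation by Theorem 2.

Write $w_0=U\Sigma V^T$, with singular values $\sigma_i$. For independent standard Gaussian vectors $g_0,g_0',z\in\mathbb R^d$, put

$$g=g_0+\sqrt\Delta\,U\Sigma^{1/2}z,\qquad g'=g_0'+\sqrt\Delta\,V\Sigma^{1/2}z .$$

The pair $(g,g')$ has covariance $I+T$, where the nonzero eigenvalues of $T$ are among the numbers $\lambda_i=2\Delta\sigma_i$. Its relative entropy with respect to the standard Gaussian law is

$$\frac12\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le\frac12\sum_i\lambda_i^q\le2\Delta^q .$$

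The statistic $f_x=g^Txg'/\Delta$ has mean $w_0\cdot x$. As a quadratic form in a standard Gaussian vector, it has the matrix

$$\Delta^{-1}(I+T)^{1/2}\,\tilde x\,(I+T)^{1/2},\qquad\tilde x=\frac12\begin{pmatrix}0&x\\x^T&0\end{pmatrix}.$$

Let $1/t=1/2-1/p$, so that $t\ge2\ge q$. By Hölder's inequality for Schatten norms, this matrix has Frobenius norm at most

$$\Delta^{-1}\|I+T\|_{S_t}\|\tilde x\|_{S_p}\le\Delta^{-1}\big((2d)^{1/t}+2\Delta\big)\le4 .$$

Let $\bar f_x$ be the average over $k$ independent copies of $(g,g')$. Bernstein's inequality for Gaussian quadratic forms gives $P(|\bar f_x-w_0\cdot x|>u)\le2e^{-ku/C}$ for $u\ge1$. Since $|w_0\cdot x|\le1$, we can choose $k\le C\ln(2d)$ so that clipping $\bar f_x$ to $[-2,2]$ changes its mean by at most $d^{-3}$.

Take the standard Gaussian law on $\mathbb R^{2dk}$ as the prior. Let $h_x$ be half the clipped statistic, and let $\rho_w$ be twice the density of the $k$ copies. This is a $(2,4k\Delta^q)$ entropy representation of the clipped mean.

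The clipping error depends on $w$ only through $w_0$. We represent it exactly with one feature for each net point. By Lemma 1(i), this gives a $(d^{-3},C)$ entropy representation. Adding the three parts by Lemma 1(ii) gives $a\le4$ and $c\le C\Delta^q\ln(2d)$. ■

Our last example is the group norm $\|x\|=(\sum_i\|x_i\|_p^s)^{1/s}$ on $d\times d$ matrices with rows $x_i$. We denote this space by $\ell_s^d(\ell_p^d)$. For $2\le s,p<\infty$, Proposition 1 applies with $\beta=p+s$ (Kakade et al., 2012). That bound is symmetric in the two exponents, but the existence of a good entropy representation depends on their order.

**Theorem 7** *Let $2\le s,p<\infty$ and $\Delta=d^{\max(0,\,1/s-1/p)}$. Then*

$$\Delta/2\le\mathcal E(\ell_s^d(\ell_p^d))\le s\Delta .$$

*In particular, $\mathcal H(\ell_s^d(\ell_p^d))$ is bounded in $d$ if and only if $s\ge p$.*

**Proof** By Theorem 2, the upper bound follows from an $s$-norm representation of size $\Delta$. For $s\le p$, the matrix entries provide one.

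For $s>p$, the conjugate exponent $s'$ is less than $q$, so the stable vector $\theta$ of Theorem 2 has finite moments of order $s'$. After normalization, the map from $w$ to the function $(i,\theta)\mapsto w_i\cdot\theta$ embeds the weight space isometrically in $L_{s'}$. The Hahn–Banach theorem supplies features in the unit ball of $L_s$.

For the lower bound we may assume $s<p$. Let $J_1,\dots,J_d$ be uniform on $\{1,\dots,d\}$ and let $\eta_1,\dots,\eta_d$ be uniform signs, all independent. For $1\le i\le d$ and $\xi\in\{\pm1\}^d$, set

$$x_{i,\xi}=d^{-1/p}e_i\xi^T,\qquad\phi_{i,\xi}=2^{-d}\eta_i\xi^{J_i}.$$

Then $\sum\phi_{i,\xi}x_{i,\xi}=d^{-1/p}\sum_i\eta_ie_ie_{J_i}^T$, which has norm $\Delta$.

For any $h$, we have $\sum h_{i,\xi}\phi_{i,\xi}=\sum_i\eta_i\hat h_i(J_i)$, where $\sum_j\hat h_i(j)^2\le1$ by Bessel's inequality. Since $\cosh t\le1+t^2$ on $[-1,1]$,

$$M(\phi)\le2(1+1/d)^d\le e^2.$$

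Inequality (4) now gives $\Delta\le c+2a$. ■

## 5. Discussion

We have compared three sources of dimension independent covering numbers for a norm: a $p$-norm representation, an entropy representation, and a general mistake bound. Each is more general than the preceding one, by Theorem 2 and by Zhang's analysis of Winnow. Theorems 4 to 7 show that both gaps can be polynomial in the dimension.

Zhang (2002) remarked that the entropy bound seemed difficult to obtain by Banach space methods. Theorem 4 gives a precise statement in this direction: even for the class of a normed space, the entropy bound cannot be recovered from the $p$-norm bound by any change of features. Theorem 5 shows, on the other hand, that spectral regularization cannot be reduced to entropy-regularized voting over bounded features at a dimension independent cost, unless the norm is essentially Euclidean.

Exact preservation of the values is not essential for this obstruction. If a representation is accurate only to within $\epsilon$, the proof of (4) loses an additive term $\epsilon E\sum_i|\phi_i|$. This term is at most $\epsilon d$ in the lower bounds of Theorems 5 and 7, so they persist when $\epsilon$ is a small multiple of $1/d$.

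Our results concern the bound (3) applied to a single representation of the real-valued class. They do not address feature maps that preserve only the labels at one fixed margin, and we have not considered the cost of computing the features. We do not know the best exponent in Theorem 4, or whether such an example exists among norms that depend only on the absolute values of the coordinates.

## Appendix A. Proof of Theorem 1

The argument follows the duality pattern of Kwapień (1972), with the exponential function and the entropy in place of conjugate powers.

*Step 1 (the inequality).* We may assume $M(\phi)<\infty$. We may also assume that $\phi$ takes finitely many values. Indeed, conditioning on a finite $\sigma$-field does not increase $M(\phi)$, and such conditional expectations approximate $\phi$ in $L_1$.

For each value of $\phi$, choose $w$ in the dual unit ball with $w\cdot\sum_i\phi_ix_i=\|\sum_i\phi_ix_i\|$. Take a representation for these finitely many weights and inputs, and put $z=\sum_i\phi_ih_{x_i}$. The variational formula for relative entropy gives

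$$\Big\|\sum_i\phi_ix_i\Big\|=\int\rho_wz\,d\mu\le\mathrm{entro}(\rho_w)+\|\rho_w\|_1\ln\int e^{|z|}d\mu\le c+a\ln\int e^{|z|}d\mu .$$

Take expectations over $\phi$ and apply Jensen's inequality. At each point of $\Omega$ we have $Ee^{|z|}\le M(\phi)$. This proves (4), and hence $\mathcal G(X)\le\mathcal E(X)$.

*Step 2 (separation).* Fix $K>\mathcal G(X)$, and fix finitely many weights $w_j$ and inputs $x_i$ in the unit balls. Put $F_{ji}=w_j\cdot x_i$. Define

$$\Phi(u)=\begin{cases}|u|\ln|u|-|u|+1,&|u|\ge1,\\0,&|u|<1.\end{cases}$$

This function is convex, and $\sup_u(ut-\Phi(u))=e^{|t|}-1$.

Let $\mathcal C$ be the convex hull of all pairs $(\rho h^T,\tau)$, where $\rho$ is a real vector, $h$ has entries in $[-1,1]$, and $\tau_j\ge\Phi(\rho_j)$ for all $j$. We claim that $(F/K,\mathbf 1)\in\mathcal C$.

Otherwise there is a nonzero pair $(T,\beta)$ such that, for all admissible $\rho,h,\tau$,

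$$\frac1K\sum_{j,i}T_{ji}F_{ji}-\sum_j\beta_j\ \ge\ \sum_j\big(\rho_j(Th)_j-\beta_j\tau_j\big).\tag{8}$$

Letting $\tau_j\to\infty$ shows that $\beta_j\ge0$. If $\beta_j=0$, letting $\rho_j\to\pm\infty$ shows that row $j$ of $T$ vanishes. So $\beta\ne0$, and we may normalize it to be a probability vector.

Draw $J$ from $\beta$ and put $\phi_i=T_{Ji}/\beta_J$. Maximizing the right side of (8) gives

$$K\,M(\phi)\le\sum_{j,i}T_{ji}F_{ji}\le E\Big\|\sum_i\phi_ix_i\Big\|.$$

Put $\lambda=\max(1,\ln M(\phi))$. By Jensen's inequality, $M(\phi/\lambda)\le e$. Hence the last expectation is at most $\lambda\,\mathcal G(X)\le M(\phi)\,\mathcal G(X)$. This contradicts $K>\mathcal G(X)$ and proves the claim.

*Step 3 (the representation).* A convex combination expressing $(F/K,\mathbf 1)$ is a representation of $F/K$ on a finite probability space. It satisfies $|h_{x_i}|\le1$ and $\int\Phi(\rho_{w_j})\,d\mu\le1$.

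Let $m=\|\rho_{w_j}\|_1$. Jensen's inequality gives $\Phi(m)\le1$, so $m\le e$. Since $|u|\ln|u|\le\Phi(u)+|u|$,

$$\mathrm{entro}(\rho_{w_j})\le1+m-m\ln m\le2 .$$

Thus the class of $X$ admits an $(eK,2K)$ entropy representation. Letting $K$ decrease to $\mathcal G(X)$ gives $\mathcal E(X)\le5\,\mathcal G(X)$. ■

## References

A. Andoni, J. Błasiok, and A. Filtser. Communication complexity of inner product in symmetric normed spaces. In *ITCS*, 2023.

Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine. Lois stables et espaces $L^p$. *Annales de l'Institut Henri Poincaré B*, 2:231–259, 1966.

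D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing*, 38:1695–1708, 2008.

C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 53:265–299, 2003.

A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56:438–449, 2010.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13:1865–1890, 2012.

S. Kwapień. On operators factorizable through $L_p$ space. *Mémoires de la Société Mathématique de France*, 31–32:215–225, 1972.

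S. Kwapień and C. Schütt. Some combinatorial and probabilistic inequalities and their application to Banach space theory II. *Studia Mathematica*, 95:141–154, 1989.

G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Mathematica*, 37:3–19, 1978.

R. Raz. Exponential separation of quantum and classical communication complexity. In *STOC*, 1999.

H. P. Rosenthal. On subspaces of $L^p$. *Annals of Mathematics*, 97:344–373, 1973.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *COLT*, 2005.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
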